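\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Group Fairness in Submodular Maximization When Only Fair Sets Have Non-negative Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{When Only Fair Sets Have Non-negative Utility}
\institute{}
\maketitle

\begin{abstract}
A set of items is $(\alpha,\beta)$-fair if it contains between an $\alpha$ and a $\beta$ fraction of every group. A non-monotone submodular function can be maximized over the fair sets within a constant factor that does not depend on the width $\beta-\alpha$. This guarantee assumes that the utility is non-negative on all sets, including those that may never be selected. We ask what is possible when non-negativity is assumed only on the fair sets, and we find that the width then decides the answer. For all $\alpha<\beta$ and any number of large groups, the best ratio obtainable with polynomially many value queries lies between $e^{-\kappa}/24$ and $e^{-\kappa}/2$, where
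\[
\kappa=\frac{4\alpha(1-\beta)}{\beta-\alpha}+2\min\{\alpha,1-\beta\}.
\]
When $\beta=1-\alpha$, a linear-time algorithm attains $e^{-\kappa}/2$ for one group. If in addition $\alpha\ge0.3$, it comes within a factor $e^{\beta-\alpha}$ of this bound for any number of groups. We also treat a global bound on the number of selected items.
\end{abstract}

\section{Introduction}
Submodular functions describe utilities with diminishing returns, and they are a standard model for selecting data points, features or customers. When the items belong to demographic groups, the selection is often required to represent each group in proportion to its size. Yuan and Tang \cite{YT} formalized this requirement as follows. The ground set $V$ is split into groups $V_1,\dots,V_m$, and $S\subseteq V$ is \emph{$(\alpha,\beta)$-fair} if $\lfloor\alpha|V_i|\rfloor\le|S\cap V_i|\le\lfloor\beta|V_i|\rfloor$ for every $i$. For non-negative submodular functions they obtained the ratio $\gamma/2$ when $\alpha\le1/2$ and $\gamma/3$ otherwise, where $\gamma$ is the ratio available under a matroid constraint. Neither guarantee depends on $\beta$, so a narrow window $[\alpha,\beta]$ appears to be no harder than a wide one.

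These guarantees rely on the values of unfair sets. The matroid subroutine needs non-negativity on sets below the lower quotas. The step that pads its output with random items needs non-negativity on sets far above the upper quotas. Profit maximization, one of the applications named in \cite{YT}, need not satisfy either condition: a small selection may fail to cover a fixed cost, and a large one may cost more than it earns. For an approximation ratio to make sense, it is enough that every \emph{fair} set has non-negative utility.

We determine how well the problem can be approximated under this weaker assumption. The answer is a positive constant for every $\alpha<\beta$, but it is exponentially small in the inverse of the width. The reason is that a fair set can be compared with a distant optimum only along a path of fair sets. Such a path must alternate between insertions and deletions, and it loses a constant factor each time it moves a distance comparable to the width. We compute the rate of this loss and construct a function on which no efficient algorithm avoids it.

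\subsection{Our Contributions}
For $0\le\alpha<\beta\le1$, define
\begin{equation}\label{eq:kappa}
\kappa=\kappa(\alpha,\beta)=\frac{4\alpha(1-\beta)}{\beta-\alpha}+2\min\{\alpha,1-\beta\}.
\end{equation}
The ratios below hold up to an arbitrarily small $\varepsilon$, once every group has at least $N\ln(2m)$ items for a constant $N=N(\alpha,\beta,\varepsilon)$.
\begin{itemize}
\item We find the optimal ratio for every window, up to an absolute constant. A polynomial-time algorithm that queries only fair sets achieves $e^{-\kappa}/24$ (Theorem~\ref{thm:general}). Exceeding $e^{-\kappa}/2$ takes exponentially many queries, even if unfair sets may be queried (Theorem~\ref{thm:hard}). No constant ratio is possible when $0<\alpha=\beta<1$.
\item For $\beta=1-\alpha$ and one group, the optimal ratio is exactly
\[
\tfrac12e^{-\kappa}=\tfrac12\exp\Bigl(1-\frac1{\beta-\alpha}\Bigr).
\]
For $\alpha\ge0.3$, allowing any number of groups costs at most a factor $e^{\beta-\alpha}$ (Theorem~\ref{thm:balanced}). For example, the optimal ratio is between $0.0074$ and $0.0092$ for quotas of $40$--$60\%$, and between $5.5\cdot10^{-5}$ and $6.2\cdot10^{-5}$ for quotas of $45$--$55\%$.
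\item Under an additional constraint $|S|\le\lambda|V|$ with $\alpha<\lambda\le\beta$, the exponent becomes $\kappa(\alpha,\lambda)$, up to a logarithmic term (Theorem~\ref{thm:global}).
\end{itemize}

\subsection{Additional Related Works}
El Halabi et al.\ \cite{EMNTT,ETNV} study arbitrary lower and upper quotas. Under a cardinality constraint, \cite{ETNV} gives the ratio $0.401(1-r)$, where $r$ is determined by the quotas. Its leading factor is a ratio for matroid constraints, which has since been improved; see, e.g., \cite{AL}. All of these results assume non-negativity outside the feasible region.

Objectives that can be negative have mostly been studied as sums of a non-negative submodular function and a linear function \cite{SVW,HFWK,BoF,Qi}. The guarantees there weight the two summands differently and do not give a ratio for the sum. Another line of work restricts queries to the feasible region \cite{PQA,Origin}; in particular, \cite{Origin} considers lower and upper cardinality bounds for monotone functions. Our hardness result places no restriction on the queries. We know of no earlier approximation ratio for two-sided quotas that assumes non-negativity only on feasible sets.

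We use several known ideas. Hiding a random optimum behind a function of $|S|$ is the method of Feige, Mirrokni and Vondr\'ak \cite{FMV,Von}, and the quadratic part of our hard function is modeled on theirs. Our algorithms use double greedy \cite{BFNS15} and a variant of the twin greedy algorithm of Han et al.\ \cite{HCCW}. Random padding and complementation appear in \cite{YT}, although we pad before optimizing rather than afterwards. The new ingredients are the exponential part of the hard function and the matching path argument, which resembles a Harnack chain in potential theory.

\section{Preliminaries and Problem Statement}
Let $V$ consist of $n$ items, partitioned into groups $V_1,\dots,V_m$. Write
\[
n_i=|V_i|,\qquad \ell_i=\lfloor\alpha n_i\rfloor,\qquad u_i=\lfloor\beta n_i\rfloor,\qquad w_i=u_i-\ell_i.
\]
The window has width $w=\beta-\alpha$ and midpoint $\mu=(\alpha+\beta)/2$. A set $S$ is \emph{fair} if $\ell_i\le|S\cap V_i|\le u_i$ for all $i$. The utility $f:2^V\to\mathbb R$ is given by a value oracle. It is submodular: the marginal $f(e\mid S)=f(S\cup\{e\})-f(S)$ satisfies $f(e\mid T)\le f(e\mid S)$ whenever $S\subseteq T$ and $e\notin T$. We study the following problem, and $OPT$ denotes an optimal solution.

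\begin{center}
\fbox{\begin{minipage}{0.72\textwidth}\small
\textbf{P.0} \ $\max f(S)$\\
\textbf{subject to:} $\ell_i\le|S\cap V_i|\le u_i$ for all $i\in[m]$.\\
\textbf{promise:} $f(S)\ge0$ for every fair set $S$.
\end{minipage}}
\end{center}

\paragraph{Large groups.} In a small group, rounding can give $\ell_i=u_i$ although $\alpha<\beta$. We say that a statement holds \emph{for large groups} if it holds whenever $\min_in_i\ge N\ln(2m)$, where $N$ depends only on $\alpha$, $\beta$ and the other constants in the statement. A term $o(1)$ tends to zero as $N\to\infty$, uniformly over all instances, groups and sets involved. In particular, $m/n=o(1)$.

By Hoeffding's inequality for sampling without replacement \cite{Hoe}, a sum of independent hypergeometric variables with at most $k$ draws in total exceeds its mean by $z$ with probability at most $e^{-2z^2/k}$. The same bound holds for the lower tail. Hence, for fixed $\delta>0$, a constant number of hypergeometric counts per group are all within $\delta n_i$ of their means with probability $1-o(1)$. This union bound is the only reason for the factor $\ln(2m)$.

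\paragraph{Complementation.} The function $S\mapsto f(V\setminus S)$ is submodular. Passing to it replaces the quotas by $n_i-u_i$ and $n_i-\ell_i$, and the window by $[1-\beta,1-\alpha]$. It leaves $\kappa$ unchanged. The analyses of our algorithms use only $|\ell_i-\alpha n_i|<1$ and $|u_i-\beta n_i|<1$, which are preserved. We may therefore assume $\alpha+\beta\le1$ when convenient, and then
\begin{equation}\label{eq:kappa2}
\kappa=4\alpha(1-\mu)/w.
\end{equation}

\paragraph{Hardness.} Our hard instances come from the following function on the strip $[-1,1]\times\mathbb R$:
\[
G(\sigma,t)=
\begin{cases}
1-\sigma^2 & \text{if } t\le0,\\
1-\sigma^2+t^2 & \text{if } 0\le t\le1-|\sigma|,\\
2(1-|\sigma|)\,e^{|\sigma|+t-1} & \text{if } t\ge1-|\sigma|.
\end{cases}
\]
The formulas agree where they overlap, and $0\le G(\sigma,t)\le2e^{\max\{t,0\}}$. The variable $\sigma$ will record the size of a set, and $t$ its correlation with a hidden optimum.

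Let $\alpha<\beta$. Fix integers $0\le L<U\le n$ with $|L-\alpha n|\le m$ and $|U-\beta n|\le m$, and integers $o_i$ with $|o_i-\mu n_i|<1$. Call a set $S$ \emph{in range} if $L\le|S|\le U$. Call a set $O$ \emph{planted} if $|O\cap V_i|=o_i$ for all $i$.

Suppose $\alpha+\beta\le1$, fix $\delta>0$, and put $h=(U-L)/2$ and $H=2e^{2n/h}$. For a planted set $O$, define
\[
\sigma(S)=\frac{|S|-(L+U)/2}{h},\qquad
t(S)=\frac{|S\cap O|-|S\setminus O|+(1-2\mu)L}{h}-\delta,
\]
\[
f_O(S)=
\begin{cases}
G(\sigma(S),t(S)) & \text{if $S$ is in range},\\
-Hj^2 & \text{if $|S|$ is at distance $j\ge1$ from $[L,U]$}.
\end{cases}
\]
Since $t(S)\le2n/h$, we have $0\le f_O(S)\le H$ for every $S$ in range.

\begin{lemma}\label{lem:sub}
The function $f_O$ is submodular.
\end{lemma}
\emph{Proof:} Let $\partial_\pm=\partial_\sigma\pm\partial_t$ and $E=e^{|\sigma|+t-1}$. The strip is the union of four closed convex regions, on which the derivatives are as follows.
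\[
\begin{array}{l|cc|ccc}
\text{region} & \partial_+G & \partial_-G & \partial_+^2G & \ \partial_+\partial_-G\ & \partial_-^2G\\ \hline
t\le0 & -2\sigma & -2\sigma & -2 & -2 & -2\\
0\le t\le1-|\sigma| & 2(t-\sigma) & -2(t+\sigma) & 0 & -4 & 0\\
t\ge1-\sigma,\ \sigma\ge0\ & \ 2(1-2\sigma)E\ & -2E & \ -8\sigma E & -4E & 0\\
t\ge1+\sigma,\ \sigma\le0 & 2E & \ -2(1+2\sigma)E\ & 0 & -4E & 8\sigma E
\end{array}
\]
The first derivatives agree on common boundaries, and every entry in the last three columns is non-positive. Thus $\partial_+G$ and $\partial_-G$ are continuous, and both are non-increasing along each of the directions $(1,1)$ and $(1,-1)$.

It suffices to show that, for distinct $e,e'\notin S$,
\begin{equation}\label{eq:local}
f_O(S\cup\{e\})+f_O(S\cup\{e'\})\ge f_O(S)+f_O(S\cup\{e,e'\}).
\end{equation}
Suppose first that $L<|S|+1<U$, so that all four sets are in range. Adding an item moves $(\sigma,t)$ by $(1,1)/h$ or $(1,-1)/h$, according to whether the item is in $O$. So $f_O(e\mid S)$ is the integral of $\partial_+G$ or $\partial_-G$ over a segment. Adding $e'$ first translates this segment, inside the strip, in one of the two directions. This cannot increase the integral, which proves \eqref{eq:local}.

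Now suppose that $|S|+1=U+j$ or $|S|+1=L-j$ with $j\ge0$. If $j=0$, the left side of \eqref{eq:local} is non-negative and the right side is at most $H-H$. If $j=1$, the left side is $-2H$ and the right side is at most $H-4H$. If $j\ge2$, the inequality follows from $2j^2\le(j-1)^2+(j+1)^2$. $\Box$

\begin{lemma}\label{lem:hide}
For all $0\le\alpha<\beta\le1$ and $\varepsilon>0$, there is $\nu>0$ such that the following holds for large groups. Suppose a randomized algorithm makes at most $e^{\nu n}$ queries and returns a set $A$ in range. Then there are a submodular function $f$, non-negative on all sets in range, and a planted set $O$ with $f(O)>0$, such that $\E[f(A)]\le(\frac12+\varepsilon)e^{-\kappa}f(O)$.
\end{lemma}
\emph{Proof:} The statement is invariant under complementation, so assume $\alpha+\beta\le1$. Choose a planted set $O$ uniformly at random. Define $f_0$ like $f_O$, but with $t(S)$ replaced by $0$. This function does not depend on $O$. It is submodular by the same proof, and it takes values in $[0,1]$ on sets in range.

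Fix a set $S$ in range and let $a=|S\cap O|$. Then $\E[a]\le\mu|S|+m$. Since $\mu\le1/2$,
\[
\E\bigl[|S\cap O|-|S\setminus O|\bigr]\le-(1-2\mu)|S|+2m\le-(1-2\mu)L+2m.
\]
So $t(S)>0$ requires $a-\E[a]>\delta h/2-m\ge\delta wn/8$. This has probability at most $e^{-2\nu n}$, where $\nu=\delta^2w^2/64$. If $t(S)\le0$, then $f_O(S)=f_0(S)$. The two functions also agree on every set that is not in range.

Fix the coins of the algorithm and run it on $f_0$. Its queries and its output do not depend on $O$. With probability at least $1-(e^{\nu n}+1)e^{-2\nu n}=1-o(1)$, the functions $f_O$ and $f_0$ agree on all of these sets. In that case the run on $f_O$ is identical and returns a set of value at most $1$. Because $H$ is bounded by a constant, averaging gives a planted set $O$ with $\E[f_O(A)]\le1+o(1)$.

On the other hand, $\sigma(O)=o(1)$. Using $\mu+(1-2\mu)\alpha=w/2+2\alpha(1-\mu)$ and \eqref{eq:kappa2},
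\[
t(O)=\frac{\mu+(1-2\mu)\alpha}{w/2}-\delta+o(1)=1+\kappa-\delta+o(1).
\]
The function $G$ is continuous and $G(0,1+\kappa)=2e^{\kappa}$. Taking $\delta$ small enough proves the lemma. $\Box$

\begin{theorem}\label{thm:hard}
Let $0\le\alpha<\beta\le1$ and $\varepsilon>0$. For any number of large groups, a $(\frac12+\varepsilon)e^{-\kappa}$-approximation for \textbf{P.0} requires $e^{\Omega(n)}$ queries. If $0<\alpha=\beta<1$, every constant-factor approximation requires $e^{\Omega(n)}$ queries.
\end{theorem}
\emph{Proof:} Apply Lemma~\ref{lem:hide} with $\varepsilon/2$, $L=\sum_i\ell_i$, $U=\sum_iu_i$ and $o_i=\lfloor\mu n_i\rfloor$. Planted sets are fair, and fair sets are in range. For $\alpha=\beta$, use the construction for the window $[\alpha-\theta,\alpha+\theta]$ with a small $\theta>0$. Its planted sets are $(\alpha,\alpha)$-fair, and its exponent $\kappa$ tends to infinity as $\theta\to0$. $\Box$

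\section{Submodular Maximization with Non-negativity on Fair Sets}
We use two known results. Both concern a submodular function $g:2^W\to\mathbb R$ that is non-negative on all of $2^W$.

\begin{lemma}[\cite{BFNS14}]\label{lem:sample}
If a random set $B\subseteq W$ contains each item with probability at most $p$, then $\E[g(B)]\ge(1-p)g(\emptyset)$.
\end{lemma}

\begin{lemma}[\cite{BFNS15}]\label{lem:dg}
The randomized double greedy algorithm uses $O(|W|)$ queries and returns a set of expected value at least $\frac12\max_{T\subseteq W}g(T)$.
\end{lemma}

\paragraph{Warm-up: No Lower Quotas.} Suppose $\alpha=0$ and $\beta\ge1/2$. Let $W$ contain $u_i$ uniformly random items of each group. All subsets of $W$ are fair, so we can run double greedy on $W$. Lemma~\ref{lem:sample}, applied to $B\mapsto f(OPT\setminus B)$, gives $\E[f(OPT\cap W)]\ge(\beta-o(1))f(OPT)$. We thus obtain the ratio $\beta/2-o(1)$.

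This ratio is optimal. In the construction above, take $o_i=\lfloor n_i/2\rfloor$ and replace $G$ by $1-\sigma^2+\max\{t,0\}^2$. The first two rows of the table prove submodularity. The hiding argument still applies, because $L=0$ and $\E[|S\cap O|-|S\setminus O|]\le0$. As $\delta\to0$ and $N\to\infty$, the planted set has value tending to $1-(1/\beta-1)^2+1/\beta^2=2/\beta$.

With lower quotas, the random items that we are forced to select also matter. We first bound their effect, and then turn to the algorithms.

\subsection{Moving through fair sets}
A random move that uses a $p$ fraction of the available room loses at most a $p$ fraction of the utility. This remains true when all groups move at once.

\begin{lemma}\label{lem:step}
Let $S$ be fair, $s_i=|S\cap V_i|$ and $p\in[0,1]$. Obtain $S'$ by one of the following operations, independently across groups.
\begin{enumerate}
\item[(a)] In each group, insert $k_i\le p(u_i-s_i)$ uniformly random items from a pool $Q_i\subseteq V_i\setminus S$ with $|Q_i|\ge u_i-s_i$.
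\item[(b)] In each group, delete $k_i\le p(s_i-\ell_i)$ uniformly random items from a pool $Q_i\subseteq S\cap V_i$ with $|Q_i|\ge s_i-\ell_i$.
\end{enumerate}
Then $S'$ is fair and $\E[f(S')]\ge(1-p)f(S)$.
\end{lemma}
\emph{Proof:} For (a), sample in two stages. First choose a uniformly random $C_i\subseteq Q_i$ of size $u_i-s_i$, and then choose $k_i$ uniformly random items of $C_i$. Condition on $C=\bigcup_iC_i$. Every set between $S$ and $S\cup C$ is fair, so $g(B)=f(S\cup B)$ is non-negative and submodular on $2^C$. Each item of $C$ is inserted with probability at most $p$, and Lemma~\ref{lem:sample} applies. For (b), take $|C_i|=s_i-\ell_i$ and $g(B)=f(S\setminus B)$. $\Box$

\medskip
Fix a fair reference set $O$. The \emph{profile} of a set $S$ is the pair of vectors $(x,y)$ with
\[
x_i=|(S\setminus O)\cap V_i|,\qquad y_i=|(O\setminus S)\cap V_i|.
\]
Let $\Phi(x,y)$ be the average of $f$ over all sets with this profile. Call a random set \emph{symmetric} if its law is invariant under the permutations that preserve every $O\cap V_i$ and every $V_i\setminus O$. These permutations act transitively on the sets with a given profile. Hence a symmetric random set with profile $(x,y)$ has expected utility $\Phi(x,y)$.

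We will move away from $O$ by inserting from the pools $V_i\setminus(S\cup O)$ and deleting from the pools $S\cap O\cap V_i$. We call these \emph{outward steps}. They preserve symmetry. The two pools have sizes $n_i-s_i-y_i$ and $s_i-x_i$, so they are large enough for Lemma~\ref{lem:step} as long as
\begin{equation}\label{eq:pool}
x_i\le\ell_i\quad\text{and}\quad y_i\le n_i-u_i\qquad\text{for all }i.
\end{equation}
The next lemma shows how far we can move at the price of a factor $e^{-\tau}$.

\begin{lemma}\label{lem:path}
Fix $\tau,\delta>0$. Let $O$ be fair, put $\eta_i=|O\cap V_i|/n_i-\mu$, and define
\[
\bar x_i=\frac{w\tau}{4}-\frac{\eta_i}{2}(1-e^{-\tau}),\qquad
\bar y_i=\frac{w\tau}{4}+\frac{\eta_i}{2}(1-e^{-\tau}).
\]
Suppose $\bar x_i\le\alpha-2\delta$ and $\bar y_i\le1-\beta-2\delta$ for all $i$. For large groups, there is a profile $(x,y)$ of fair sets such that $|x_i/n_i-\bar x_i|\le\delta$ and $|y_i/n_i-\bar y_i|\le\delta$ for all $i$, and
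\[
\Phi(x,y)\ge(1-\delta)e^{-\tau}f(O).
\]
\end{lemma}
\emph{Proof:} Choose an integer $K\ge\tau$, depending only on $\tau$ and $\delta$, such that $p=\tau/(2K)$ satisfies
\[
(1-p)^{2K}\ge(1-\delta)e^{-\tau},\qquad |(1-2p)^K-e^{-\tau}|\le\delta.
\]
Start from $O$ and perform $K$ rounds of two outward steps. If group $i$ has $s_i$ selected items at the start of a round, insert $\lfloor p(u_i-s_i)\rfloor$ items and then delete $\lfloor p(s_i-\ell_i)\rfloor$ items. The insertion only increases the room for the deletion, so both steps meet the bounds on $k_i$ in Lemma~\ref{lem:step}.

The numbers of moved items are deterministic. Fix $i$, and let $z_j$ be the value of $s_i-(\ell_i+u_i)/2$ after $j$ rounds. The next round inserts $\lfloor p(w_i/2-z_j)\rfloor$ items and deletes $\lfloor p(w_i/2+z_j)\rfloor$ items. Hence $|z_{j+1}-(1-2p)z_j|\le1$, and so $|z_j-(1-2p)^jz_0|\le j$. Summing over the rounds gives
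\begin{align*}
x_i&=\frac{\tau w_i}{4}-\frac{z_0}{2}\bigl(1-(1-2p)^K\bigr)+O(K^2),\\
y_i&=\frac{\tau w_i}{4}+\frac{z_0}{2}\bigl(1-(1-2p)^K\bigr)+O(K^2).
\end{align*}
We have $w_i/n_i=w+o(1)$, $z_0/n_i=\eta_i+o(1)$ and $|\eta_i|\le1$. Thus $x_i/n_i$ and $y_i/n_i$ are within $\delta/2+o(1)\le\delta$ of $\bar x_i$ and $\bar y_i$.

By the hypothesis, the final counts satisfy \eqref{eq:pool}. The counts never decrease, so \eqref{eq:pool} holds throughout and all $2K$ steps are valid. Lemma~\ref{lem:step} now gives $\Phi(x,y)\ge(1-p)^{2K}f(O)$. $\Box$

\subsection{The case when $\alpha+\beta=1$}
Here $\mu=1/2$, $w=1-2\alpha$ and $\kappa=2\alpha/w=1/w-1$. Our algorithm decides on just enough items at random to make every way of deciding on the others fair.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Split each $V_i$ uniformly at random into three parts of sizes $\ell_i$, $w_i$ and $n_i-u_i$. Let $R$, $W$ and $D$ be the unions of the first, second and third parts.
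\item Run double greedy on the function $T\mapsto f(R\cup T)$ with ground set $W$.
\item Return the union $A$ of $R$ and the set found.
\end{enumerate}
Every set between $R$ and $R\cup W$ is fair. So all queries and the output are fair, and Lemma~\ref{lem:dg} gives
\begin{equation}\label{eq:half}
\E[f(A)]\ge\tfrac12\E[M_1],\qquad\text{where } M_1=\max_{T\subseteq W}f(R\cup T)\ge0.
\end{equation}

\subsubsection{Performance Analysis}
Take $O=OPT$ as the reference set. We bound $\E[M_1]$ first for one group and then for any number of groups.

\begin{lemma}\label{lem:one}
If $m=1$ and $\beta=1-\alpha>\alpha$, then $\E[M_1]\ge(e^{-\kappa}-o(1))f(O)$.
\end{lemma}
\emph{Proof:} If $\alpha=0$, then $W=V$ and there is nothing to prove. Assume $\alpha>0$, drop the group index, and put $\rho=|O|/n$. The set $Z=R\cup(O\cap W)$ has profile $(X,Y)$, where $X=|R\setminus O|\le\ell$ and $Y=|D\cap O|\le n-u$. It is symmetric conditional on $(X,Y)$, so $\E[M_1]\ge\E[\Phi(X,Y)]$.

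With probability $1-o(1)$, the counts $X$ and $Y$ are within $n^{2/3}$ of $\alpha(1-\rho)n$ and $\alpha\rho n$. Since $\Phi(X,Y)\ge0$ always, it suffices to treat a fixed pair of this kind. Complementation exchanges $X$ with $Y$ and $\rho$ with $1-\rho$, so we may assume $Y\ge X$. Put
\[
d=|Z|-\ell=(w\rho+o(1))n,\qquad r=u-|Z|=(w(1-\rho)+o(1))n.
\]
Both are at least $(w\alpha-o(1))n$, and so is $|O|-\ell=d+Y-X$. In particular, $\rho-\alpha$ is bounded away from zero.

We reach the profile $(X,Y)$ by outward steps. First delete $Y-X$ items in one step. Then, $X$ times, insert one item and delete one item. Condition \eqref{eq:pool} holds throughout, so Lemma~\ref{lem:step} gives
\[
\Phi(X,Y)\ge\frac{d}{|O|-\ell}\Bigl(1-\frac1r\Bigr)^{X}\Bigl(1-\frac1{d+1}\Bigr)^{X}f(O).
\]
We have $X/r+X/(d+1)=\alpha/(w\rho)+o(1)$. Let $q=(\rho-\alpha)/(w\rho)>0$, so that $\alpha/(w\rho)=1/w-q$. Up to $o(1)$, the coefficient of $f(O)$ is
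\[
\frac{w\rho}{\rho-\alpha}\,e^{-\alpha/(w\rho)}=\frac{e^{q-1}}{q}\,e^{1-1/w}\ge e^{-\kappa},
\]
where the inequality is $e^{q-1}\ge q$. $\Box$

\begin{lemma}\label{lem:many}
Let $0.3\le\alpha<1/2$, $\beta=1-\alpha$ and $\varepsilon>0$. For any number of large groups, $\E[M_1]\ge(1-\varepsilon)e^{-\kappa-w}f(O)$.
\end{lemma}
\emph{Proof:} Set $\tau=\kappa+w$, $\zeta=we^{-\tau}/4$ and $\delta=\min\{\zeta/4,\varepsilon/2\}$. Use the notation of Lemma~\ref{lem:path}, and let $\rho_i=1/2+\eta_i$ be the fraction of $V_i$ that lies in $O$. Since $w\tau/4=\alpha/2+w^2/4$,
\[
\bar x_i-\alpha(1-\rho_i)=\frac{w^2}{4}-\frac{\eta_i}{2}(w-e^{-\tau}),\qquad
\bar y_i-\alpha\rho_i=\frac{w^2}{4}+\frac{\eta_i}{2}(w-e^{-\tau}).
\]
We have $|\eta_i|\le w/2+o(1)$ and $e^{-\tau}\le e^{1-1/w}\le w$. Hence both differences lie in
\begin{equation}\label{eq:interval}
\bigl[\,\zeta-o(1),\ w^2/2-\zeta+o(1)\,\bigr].
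\end{equation}
The assumption $\alpha\ge0.3$ gives $w^2/2\le\alpha^2$ and $w^2/2\le\alpha w$. Also, $\rho_i$ and $1-\rho_i$ lie in $[\alpha-o(1),1-\alpha+o(1)]$. It follows that $\bar x_i,\bar y_i\le\alpha-\zeta+o(1)\le\alpha-2\delta$. Let $(x,y)$ be the profile provided by Lemma~\ref{lem:path}.

Let $X_i$, $Y_i$, $X_i'$ and $Y_i'$ count the items of $V_i$ in $R\setminus O$, $D\cap O$, $W\setminus O$ and $W\cap O$. Let $\mathcal E$ be the event that, for every $i$, these counts divided by $n_i$ are within $\delta$ of $\alpha(1-\rho_i)$, $\alpha\rho_i$, $w(1-\rho_i)$ and $w\rho_i$, respectively. Then $\Pr[\mathcal E]=1-o(1)$. On $\mathcal E$, we have $X_i',Y_i'\ge(\alpha w-\delta-o(1))n_i$. Together with \eqref{eq:interval} and $\delta\le\zeta/4$, this yields
\[
0\le x_i-X_i\le X_i',\qquad 0\le y_i-Y_i\le Y_i'.
\]
On $\mathcal E$, start from $R\cup(O\cap W)$. In each group, insert $x_i-X_i$ random items of $W\setminus O$ and delete $y_i-Y_i$ random items of $W\cap O$. The resulting set lies between $R$ and $R\cup W$, has profile $(x,y)$, and is symmetric conditional on $\mathcal E$. Therefore
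\[
\E[M_1]\ge\Pr[\mathcal E]\,\Phi(x,y)\ge(1-\varepsilon)e^{-\tau}f(O).\quad\Box
\]

Combining \eqref{eq:half} with Lemmas~\ref{lem:one} and~\ref{lem:many} gives the following theorem. By Theorem~\ref{thm:hard}, its first bound is optimal and its second is optimal up to the factor $e^{\beta-\alpha}$.

\begin{theorem}\label{thm:balanced}
Let $\beta=1-\alpha>\alpha$ and $\varepsilon>0$. For large groups, Algorithm~1 makes $O(n)$ queries and returns a fair set $A$ with
\[
\E[f(A)]\ge
\begin{cases}
(\frac12-\varepsilon)\,e^{-\kappa}f(OPT) & \text{if } m=1,\\[2pt]
(\frac12-\varepsilon)\,e^{-\kappa-(\beta-\alpha)}f(OPT) & \text{for every $m$, if } \alpha\ge0.3.
\end{cases}
\]
\end{theorem}

\subsection{The case of an arbitrary window}
When $\beta$ is small, a random set $W$ misses most of $OPT$, so the optional items must be chosen by looking at $f$. We keep the random set $R$ and extend it greedily in two disjoint ways. Each extension uses only a third of the available room. Assume $\alpha+\beta\le1$; otherwise, solve the complemented instance and return the complement of the result. The symbol $\bot$ stands for selecting nothing, with $f(\bot\mid S)=0$.

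\medskip\noindent\textbf{Algorithm 2.}
\begin{enumerate}
\item Let $R$ contain $\ell_i$ uniformly random items of each group. Set $A\leftarrow R$, $B\leftarrow R$ and $k_i=\lfloor w_i/3\rfloor$.
\item For each group $i$, repeat the following $k_i$ times. Among the pairs $(a,b)$ from $(V_i\setminus(A\cup B))\cup\{\bot\}$ that do not use the same item twice, choose one that maximizes $f(a\mid A)+f(b\mid B)$. The pair $(\bot,\bot)$ is allowed. Add $a$ to $A$ and $b$ to $B$.
\item Return the better of $A$ and $B$.
\end{enumerate}
The algorithm makes $O(n^2)$ queries. Each queried set, like the output, has between $\ell_i$ and $\ell_i+k_i$ items in group $i$ and is therefore fair.

\subsubsection{Performance Analysis}
Define
\[
M_2=\max\{f(R\cup T): T\subseteq V\setminus R,\ |T\cap V_i|\le k_i\text{ for all }i\}\ge0.
\]

\begin{lemma}\label{lem:twin}
For every $R$, the final sets satisfy $\max\{f(A),f(B)\}\ge M_2/4$.
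\end{lemma}
\emph{Proof:} Let $T$ attain $M_2$. For an item $e$, put $\phi(e)=f(e\mid A)+f(e\mid B)$, using the final sets. Consider a step in group $i$ that starts from $A',B'$ and chooses $(a,b)$. Its gain is $\Gamma=f(a\mid A')+f(b\mid B')\ge0$. We make two observations.

First, $\sum_{e\in T\cap\{a,b\}}\phi(e)\le\Gamma$. Indeed, if $a$ is an item, then $\phi(a)=f(a\mid B)\le f(a\mid B')$. Likewise, $\phi(b)\le f(b\mid A')$. The claim follows because $(\bot,a)$, $(b,\bot)$ and $(b,a)$ were all candidates.

Second, $\phi(e)\le\Gamma$ for every $e\in V_i\setminus(A\cup B)$. Indeed, $(e,b)$ and $(a,e)$ were candidates, so $f(e\mid A)\le f(e\mid A')\le f(a\mid A')$ and $f(e\mid B)\le f(e\mid B')\le f(b\mid B')$.

Since $|T\cap V_i|\le k_i$, the items of $T\cap V_i$ that are never chosen can be assigned to distinct steps of group $i$ that choose no item of $T$. By the two observations, $\sum_{e\in T}\phi(e)$ is at most the total gain $f(A)+f(B)-2f(R)$. Using $A\cap B=R$ and submodularity,
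\begin{align*}
f(R\cup T)+f(A\cup B\cup T)&\le f(A\cup T)+f(B\cup T)\\
&\le f(A)+f(B)+\sum_{e\in T}\phi(e)\\
&\le2f(A)+2f(B)-2f(R).
\end{align*}
The sets $R$ and $A\cup B\cup T$ are fair, the latter because $\ell_i+3k_i\le u_i$. Their values are non-negative, so $M_2\le2f(A)+2f(B)$. $\Box$

\begin{lemma}\label{lem:base}
Let $\alpha<\beta$, $\alpha+\beta\le1$ and $\varepsilon>0$. For large groups, $\E[M_2]\ge(\frac16-\varepsilon)e^{-\kappa}f(OPT)$.
\end{lemma}
\emph{Proof:} We first move $OPT$ to the middle of the window. Put $c_i=\ell_i+\lfloor w_i/2\rfloor$. In one step, delete random selected items from every group that has more than $c_i$, until it has $c_i$. In a second step, insert random unselected items into every group that has fewer. Lemma~\ref{lem:step} applies to both steps with $p=1/2+o(1)$. Hence there is a set $O$ with $|O\cap V_i|=c_i$ for all $i$ and
\begin{equation}\label{eq:center}
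f(O)\ge(\tfrac14-o(1))f(OPT).
\end{equation}
Take this $O$ as the reference set, and fix a small $\delta>0$.

We next construct, on an event $\mathcal E$ of probability $1-o(1)$, a fair set $Z\supseteq R$ with
\begin{equation}\label{eq:Z}
|(Z\setminus R)\cap V_i|\le(w/2+3\delta)n_i,\qquad
\E[f(Z)\mid\mathcal E]\ge(1-\delta)e^{-\kappa-8\delta/w}f(O).
\end{equation}
If $\alpha=0$, then $R=\emptyset$ and we take $Z=O$. Otherwise, assume $\delta\le\min\{\alpha\mu/5,\,w/10\}$ and set $\tau=\kappa+8\delta/w$. In Lemma~\ref{lem:path} we have $\eta_i=o(1)$. By \eqref{eq:kappa2}, both $\bar x_i$ and $\bar y_i$ are
\[
\alpha(1-\mu)+2\delta+o(1)\le\alpha-2\delta\le1-\beta-2\delta.
\]
Let $(x,y)$ be the profile provided by that lemma. Put $X_i=|(R\setminus O)\cap V_i|$, and let $\mathcal E$ be the event that $|X_i/n_i-\alpha(1-\mu)|\le\delta/2$ for all $i$. It has probability $1-o(1)$. On $\mathcal E$, we have $X_i\le x_i$ and $y_i-X_i\le4\delta n_i\le c_i-\ell_i$. The latter gives
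\[
|R\cap O\cap V_i|=\ell_i-X_i\le c_i-y_i.
\]
We can therefore add uniformly random items of each $V_i\setminus O$ and each $O\cap V_i$ to $R$ until the profile is $(x,y)$. The resulting set $Z$ is symmetric conditional on $\mathcal E$, so $\E[f(Z)\mid\mathcal E]=\Phi(x,y)$. Moreover, $|(Z\setminus R)\cap V_i|=\lfloor w_i/2\rfloor+x_i-y_i$. This proves \eqref{eq:Z}.

Finally, delete random items of $Z\setminus R$ until at most $k_i$ of them remain in each group. The pool $(Z\setminus R)\cap V_i$ has size exactly $|Z\cap V_i|-\ell_i$, so Lemma~\ref{lem:step}(b) applies. On $\mathcal E$, it gives
\[
M_2\ge\Bigl(\frac{w/3}{w/2+3\delta}-o(1)\Bigr)f(Z).
\]
Combine this with \eqref{eq:center}, \eqref{eq:Z} and $M_2\ge0$. As $N\to\infty$ and then $\delta\to0$, the coefficient of $f(OPT)$ tends to $\frac23\cdot e^{-\kappa}\cdot\frac14$. $\Box$

\medskip
Lemmas~\ref{lem:twin} and~\ref{lem:base}, together with complementation, prove our main algorithmic result.

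\begin{theorem}\label{thm:general}
Let $0\le\alpha<\beta\le1$ and $\varepsilon>0$. For any number of large groups, Algorithm~2 runs in polynomial time, queries only fair sets, and returns a fair set of expected utility at least $(\frac1{24}-\varepsilon)e^{-\kappa}f(OPT)$.
\end{theorem}

The second term of \eqref{eq:kappa} lies in $[0,1]$. Theorems~\ref{thm:hard} and~\ref{thm:general} therefore show that the optimal ratio for \textbf{P.0} is
\[
\Theta\Bigl(\exp\Bigl(-\frac{4\alpha(1-\beta)}{\beta-\alpha}\Bigr)\Bigr),
\]
with implied constants that do not depend on $\alpha$, $\beta$ or $m$.

\section{Extension: Adding a Global Cardinality Constraint}
Yuan and Tang \cite{YT} also allow a bound on the total number of selected items, and their ratios are unaffected by it. In our setting such a bound narrows the window. Fix $\lambda$ with $\alpha<\lambda\le\beta$; a larger $\lambda$ would make the constraint below redundant.

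\begin{center}
\fbox{\begin{minipage}{0.8\textwidth}\small
\textbf{P.A} \ $\max f(S)$\\
\textbf{subject to:} $\ell_i\le|S\cap V_i|\le u_i$ for all $i\in[m]$, and $|S|\le\lfloor\lambda n\rfloor$.\\
\textbf{promise:} $f(S)\ge0$ for every feasible set $S$.
\end{minipage}}
\end{center}

Every $(\alpha,\lambda)$-fair set is feasible for \textbf{P.A}. We may therefore run Algorithm~2 with the window $[\alpha,\lambda]$. In this section, $OPT$ denotes an optimal solution of \textbf{P.A}.

\begin{lemma}\label{lem:global}
Some $(\alpha,\lambda)$-fair set has utility at least $\bigl(\frac{\lambda-\alpha}{\beta-\alpha}-o(1)\bigr)f(OPT)$.
\end{lemma}
\emph{Proof:} Delete random items of $OPT$ until each group has at most $\lfloor\lambda n_i\rfloor$. This is an operation of type (b) in Lemma~\ref{lem:step}, with $1-p=\min_i(\lfloor\lambda n_i\rfloor-\ell_i)/w_i$. The proof of that lemma uses non-negativity only on subsets of $OPT$ that meet the lower quotas. All such subsets are feasible for \textbf{P.A}, so its conclusion holds here. $\Box$

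\begin{theorem}\label{thm:global}
Let $\varepsilon>0$. For large groups, \textbf{P.A} has a polynomial-time approximation with ratio $(\frac1{24}-\varepsilon)\frac{\lambda-\alpha}{\beta-\alpha}\,e^{-\kappa(\alpha,\lambda)}$. The ratio $(\frac12+\varepsilon)e^{-\kappa(\alpha,\lambda)}$ requires $e^{\Omega(n)}$ queries.
\end{theorem}
\emph{Proof:} The first claim follows from Theorem~\ref{thm:general} and Lemma~\ref{lem:global}. For the second, apply Lemma~\ref{lem:hide} to the window $[\alpha,\lambda]$ with $\varepsilon/2$, $L=\sum_i\ell_i$, $U=\lfloor\lambda n\rfloor$ and $o_i=\lfloor(\alpha+\lambda)n_i/2\rfloor$. Planted sets are feasible, and feasible sets are in range. $\Box$

\medskip
For fixed $0<\alpha<\beta$ and $\lambda\downarrow\alpha$, the logarithms of both ratios are asymptotic to $-4\alpha(1-\alpha)/(\lambda-\alpha)$.

\section{Conclusion}
When the utility is assumed non-negative only on fair sets, the width of the fairness window governs approximability. For large groups, we determined the optimal ratio within a factor of $12$ for every window. We determined it exactly for one group when $\beta=1-\alpha$, and asymptotically for any number of groups as such a window shrinks.

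The leading constant for a general window remains open, and the warm-up shows that it is not always $1/2$. We also do not know whether the factor $e^{-(\beta-\alpha)}$ in Theorem~\ref{thm:balanced}, or the factor $(\lambda-\alpha)/(\beta-\alpha)$ in Theorem~\ref{thm:global}, can be removed.

\end{document}
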